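\documentclass[a4paper,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xvec}{\mathbf{X}}
\newcommand{\Yvec}{\mathbf{Y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\rvec}{\mathbf{r}}
\newcommand{\lvec}{\mathbf{l}}

\title{Two-Sided Lossless Lumpings\\ of Blocked Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Hofer-Temmel lump the length-$K$ blocks of a finite, irreducible, aperiodic Markov chain without loss onto an alphabet of growth rate $\log\lambda$, where $\lambda$ is the largest eigenvalue of the adjacency matrix. We show that the optimum over all lossless lumpings is $(c+o(1))\lambda^K$ as $K\to\infty$, and we give a finite formula for $c$. If all in- and out-degrees are at most $D$, then a number $\delta$ read off the Perron eigenvectors determines $c$ within a factor $14D^2$, whatever the number of states. If $D$ is bounded and $\delta\to0$, as for growing regular transition graphs of fixed degree, then $c$ tends to its least possible value $1$. Our lumpings can be inverted from three consecutive symbols, and their output is second-order Markov. There are $N$-state chains with $D=3$ for which $c\to1$, while the earlier method needs $\Omega(N/\log^2N)$ times as many symbols for long blocks.
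\end{abstract}

\section{Introduction}

A Markov model with many states can be simplified by lumping, that is, by applying one fixed non-injective function to every sample. The lumping is lossless if it preserves the entropy rate. Geiger and Temmel characterized this property in terms of the transition graph~\cite{GT14}. Geiger and Hofer-Temmel~\cite{GHT} then constructed lossless lumpings from clique partitions of a characteristic graph. Their lumpings are \emph{single-entry}: a state is determined by its image and the preceding state. See~\cite{Survey} for a survey.

For the chain of non-overlapping length-$K$ blocks, let $M_K$ be the smallest alphabet size attained by this construction, and let $L_K$ be the smallest attained by any lossless lumping. With $\Sset_K$ the set of realizable blocks and $\lambda$ the largest eigenvalue of the adjacency matrix, the best bounds we are aware of are
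\begin{equation}\label{eq:known}
 \lambda^K\le L_K\le M_K\le|\Sset_K|\,,\quad
 \lim_{K\to\infty}\frac{\log M_K}{K}=\log\lambda\,.
\end{equation}
The first inequality is from~\cite[eq.~(16)]{GT13}, and the statements about $M_K$ are~\cite[Cor.~1, Prop.~4]{GHT}. The exponential scale hides the dependence on the number $N$ of states. For a $d$-regular transition graph, the outer bounds in~\eqref{eq:known} differ by the factor $N/d$, and the upper bound merges no realizable blocks at all. Sliding-block codes can approach the lower bound by Krieger's embedding theorem~\cite[Ch.~10]{LM}, but their encoders read neighbouring blocks, which a lumping may not do.

After fixing notation in Section~\ref{sec:prel}, we show in Section~\ref{sec:all} that the lossless lumpings are exactly the clique partitions of the graphs in a finite family. One member of the family is the graph of~\cite{GHT}. This determines both $L_K$ and $M_K$ up to an exponentially small relative error.

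Section~\ref{sec:two} contains our main result, Proposition~\ref{prop:main}. It bounds $c=\lim L_K/\lambda^K$ from both sides, independently of $N$, in terms of the maximum degree and a spectral quantity $\delta$. For bounded degrees and small $\delta$, it shows that the lower bound $\lambda^K$ is nearly attained. The construction spreads the description of the transition between two blocks over the images of both blocks. In Section~\ref{sec:compare}, we show that this can save almost a factor $N$ over single-entry lumpings, and that no larger saving is possible.

The closest precedent for the construction is harmonious colouring, in which the colours of its two endpoints identify an edge. Edwards~\cite{Edwards} showed that $(1+o(1))\sqrt{2m}$ colours suffice for graphs of bounded degree with $m$ edges. We need an analogue with vertex weights of arbitrarily different magnitudes. To obtain it, we use the shelf technique from rectangle packing~\cite{BS} and an explicit fractional form of the theorems of Pippenger and Spencer~\cite{PS} and Kahn~\cite{Kahn}.

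Our bounds concern long blocks: $K$ tends to infinity first, for a fixed chain. For $d$-regular transition graphs, they give $c\to1$ when $d=o(\log N)$. Some restriction on $d$ is necessary (Example~\ref{ex:circ}), and we leave open whether this one is the weakest.

\section{Preliminaries from Markov Chains and Graph Theory}
\label{sec:prel}

Logarithms are natural. The Markov chain $\Xvec$ is stationary, irreducible and aperiodic, with alphabet $\X=\{1,\dots,N\}$ and $N\ge2$. We write $v\to u$ if the transition from $v$ to $u$ has positive probability, and call $v$ a predecessor of $u$ and $u$ a successor of $v$. Two distinct states are \emph{rivals} if they have a common successor. Let $\A$ be the adjacency matrix of the transition graph, and let $D$ be the largest of all in- and out-degrees. The chain is \emph{$d$-regular} if all these degrees equal $d$.

By the Perron--Frobenius theorem~\cite[Ch.~4]{LM}, the largest eigenvalue $\lambda$ of $\A$ satisfies $1<\lambda\le D$, and there are positive vectors $\rvec,\lvec$ with
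\begin{equation}\label{eq:perron}
 \sum_{u:\,v\to u}r_u=\lambda r_v\,,\quad
 \sum_{v:\,v\to u}l_v=\lambda l_u\,,\quad
 \sum_v l_vr_v=1\,.
\end{equation}
Writing $\|\cdot\|_1$ for the sum of the absolute values of all entries, we have, for some $\rho<\lambda$,
\begin{equation}\label{eq:Delta}
 \Delta_K:=\|\A^{K-1}-\lambda^{K-1}\rvec\lvec^T\|_1=O(\rho^K)\,.
\end{equation}
The spectral quantity in our bounds is
\begin{equation}\label{eq:delta}
 \delta:=\lambda\max_u r_u\max_v l_v
 =\lim_{K\to\infty}\frac{\max_{x,z}(\A^{K+1})_{x,z}}{\lambda^K}\,.
\end{equation}
A $d$-regular chain has $\lambda=D=d$ and $\delta=d/N$.

A \emph{block} is a realizable sequence $w=(w_1,\dots,w_K)$, and its \emph{endpoint pair} is $(w_1,w_K)$. Exactly $(\A^{K-1})_{u,v}$ blocks have the endpoint pair $(u,v)$. The blocked chain $\Xvec^{(K)}$, with samples $X^{(K)}_n=(X_{(n-1)K+1},\dots,X_{nK})$, is irreducible and aperiodic on the set $\Sset_K$ of blocks. A function $g$ on $\Sset_K$ defines the lumped process $\Yvec$ by $Y_n=g(X_n^{(K)})$. It is \emph{lossless} if $\Yvec$ and $\Xvec^{(K)}$ have the same entropy rate.

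A \emph{split pair} consists of two different realizable trajectories of $\Xvec^{(K)}$ with the same finite length, the same first block, and the same image under $g$. It \emph{merges} if the last blocks agree, too.

\begin{lem}[{\cite[Thm.~1]{GT14}}]\label{lem:split}
A lumping is lossless iff no split pair merges.
\end{lem}

Injective and constant functions are excluded in~\cite{GT14}, but for them the statement is immediate.

For a graph $\G$, let $\gamma(\G)$ be the least number of cliques partitioning its vertices. Given vertex weights $\mathbf{q}\ge0$, the \emph{fractional clique cover number} is
\begin{equation}\label{eq:LP}
 \gamma_f(\G,\mathbf{q}):=\min\Big\{\sum_C y_C:\ \sum_{C\ni x}y_C\ge q_x\text{ for all }x\Big\},
\end{equation}
where $C$ runs over the cliques and $y_C\ge0$. It is at least the weight of every independent set. Since single vertices are cliques,
\begin{equation}\label{eq:lip}
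 |\gamma_f(\G,\mathbf{q})-\gamma_f(\G,\mathbf{q}')|\le\|\mathbf{q}-\mathbf{q}'\|_1\,.
\end{equation}

The characteristic graph $\G_\Xvec$ of~\cite{GHT} joins two states iff they have no common predecessor, and $M_K=\gamma(\G_{\Xvec^{(K)}})$. In~\cite{GHT}, the latter graph also contains the unrealizable sequences. They are adjacent to all other vertices, so omitting them does not change $M_K$.

\section{A Graph-Based Description of All Lossless Lumpings}
\label{sec:all}

A single-entry lumping has no split pairs. By Lemma~\ref{lem:split}, this asks for more than necessary. We therefore allow split pairs and record the states in which they may end.

\begin{definition}\label{def:F}
A set $F$ of two-element subsets of $\X$ is \emph{admissible} if it contains no pair of rivals. Two states $u,u'$, possibly equal, are \emph{$F$-linked} if there are transitions $v\to u$ and $v'\to u'$ with $v=v'$ or $\{v,v'\}\in F$. The graph $\G_F$ on $\X\times\X$ joins $(u,v)$ and $(u',v')$ iff
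\begin{equation}
 u,u'\text{ are not $F$-linked}\quad\text{or}\quad\{v,v'\}\in F\,.
\end{equation}
The graph $\G_F^{(K)}$ on $\Sset_K$ joins two blocks iff $\G_F$ joins their endpoint pairs.
\end{definition}

Every state is $F$-linked to itself, so blocks with equal endpoint pairs are never joined. The next statement, proved in Section~\ref{proof:all}, recasts the classical test for losslessness on pairs of states~\cite{Even} as a clique partition problem.

\begin{prop}\label{prop:all}
For every $K\ge1$, a lumping $g$ of $\Xvec^{(K)}$ is lossless iff, for some admissible $F$, all preimages of $g$ are cliques of $\G_F^{(K)}$. Hence $L_K=\min_F\gamma(\G_F^{(K)})$, with the minimum over admissible sets.
\end{prop}

\begin{example}
For $F=\emptyset$, two blocks are joined iff their first states have no common predecessor. Thus $\G_\emptyset^{(K)}=\G_{\Xvec^{(K)}}$, and we recover~\cite[Cor.~1]{GHT}. If $F$ consists of all pairs that are not rivals, then the clique partitions include all lumpings for which a block is determined by its image and the \emph{following} block.
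\end{example}

The graphs $\G_F$ do not depend on $K$. This leads to the following refinement of~\eqref{eq:known}, proved in Section~\ref{proof:limit}.

\begin{prop}\label{prop:limit}
With the minimum over admissible sets, let
\begin{equation}\label{eq:c}
 c:=\frac1\lambda\min_F\gamma_f(\G_F,\rvec\lvec^T)\,,\quad
 c_0:=\frac{\|\lvec\|_1}{\lambda}\gamma_f(\G_\Xvec,\rvec)\,.
\end{equation}
For every $K\ge1$, both $|L_K-c\lambda^K|$ and $|M_K-c_0\lambda^K|$ are at most $N^2+\Delta_K$.
\end{prop}

In particular, $M_K/|\Sset_K|$ tends to $\gamma_f(\G_\Xvec,\rvec)/\|\rvec\|_1$, which is below one as soon as $\G_\Xvec$ has an edge. The advantage of clique partitioning over listing all blocks thus vanishes only on the exponential scale.

\section{Two-Sided Lossless Markov Lumpings}
\label{sec:two}

Formula~\eqref{eq:c} does not reveal how large $c$ is. We bound it using lumpings with a particularly simple decoder.

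\begin{definition}\label{def:two}
A lumping $g$ of $\Xvec^{(K)}$ is \emph{two-sided} if
\begin{enumerate}
\item for blocks $w,w'$ with $w_K\to w'_1$, the pair $(g(w),g(w'))$ determines $(w_K,w'_1)$, and
\item distinct blocks with the same endpoint pair have distinct images.
\end{enumerate}
Let $T_K$ be the smallest alphabet size of a two-sided lumping, and let $\tau:=\limsup_{K\to\infty}T_K/\lambda^K$.
\end{definition}

For a two-sided lumping, $(Y_{n-1},Y_n,Y_{n+1})$ determines the endpoint pair of $X_n^{(K)}$, and hence the block itself. No initial state is needed, and decoding errors do not propagate. The image of a trajectory leaves at most its first and last block undetermined. Thus the lumping is lossless, and $c\le\tau$.

Moreover, $\Yvec$ is a second-order Markov chain. Indeed, the first state $U_n$ of the $n$-th block is a function of $(Y_{n-1},Y_n)$, and given $U_n$, the pair $(Y_n,Y_{n+1})$ is independent of $Y_1,\dots,Y_{n-1}$. The conditional law of $Y_{n+1}$ given $Y_1,\dots,Y_n$ therefore depends only on $(U_n,Y_n)$. Lossless lumpings with second-order Markov output were the goal of~\cite{GT13}, where they were sought among single-entry lumpings.

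We obtain two-sided lumpings from packings of rectangles.

\begin{definition}\label{def:layout}
A \emph{layout} of area $ab$ consists of sets $I_v\subseteq[0,a)$ and $J_u\subseteq[0,b)$, for $u,v\in\X$, with the following properties. Each set is a finite union of half-open intervals. The length of $I_v$ is at least $l_v$, and that of $J_u$ is at least $r_u$. The sets $I_v\times J_u$ belonging to distinct transitions $v\to u$ are disjoint.
\end{definition}

A block from $u$ to $v$ will be mapped to a point of $J_u\times I_v$. The second coordinate of one image and the first coordinate of the next then identify the transition between the two blocks. In Section~\ref{proof:layout}, we deduce

\begin{lem}\label{lem:layout}
If there is a layout of area $ab$, then $\tau\le ab/\lambda$.
\end{lem}

By~\eqref{eq:perron}, $\sum_{v\to u}l_vr_u=\lambda$, so a layout without wasted space would give $\tau=1$. The difficulty is that the sets $I_v\times J_u$ cannot be placed independently. All transitions leaving $v$ share $I_v$, and all transitions entering $u$ share $J_u$. In Sections~\ref{proof:general} to~\ref{proof:sharp}, we prove our main result.

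\begin{prop}\label{prop:main}
For every finite, irreducible, aperiodic Markov chain with at least two states,
\begin{equation}\label{eq:general}
 \max\{1,\delta\}\le c\le\tau\le 8D+10D^2\delta\,.
\end{equation}
If $\theta:=\big((15D)^9\delta\big)^{1/(6D+8)}<1$, then also
\begin{equation}\label{eq:sharp}
 1\le c\le\tau\le\frac{1+\theta}{1-\theta}\,.
\end{equation}
\end{prop}

Since $D\ge2$, the two ends of~\eqref{eq:general} differ by at most the factor $14D^2$. For bounded degrees and long blocks, $L_K$ is thus of the order of the larger of $\lambda^K$ and the largest \emph{entry} of $\A^{K+1}$. In contrast, $M_K$ is at least the largest \emph{row sum} of $\A^K$, by~\cite[Prop.~2]{GHT}. Inserting $\delta=d/N$ in~\eqref{eq:sharp} and using $\theta/(1-\theta)\le1/\log(1/\theta)$ gives

\begin{cor}\label{cor:regular}
If the chain is $d$-regular and $N>15^9d^{10}$, then
\begin{equation}
 1\le\lim_{K\to\infty}\frac{L_K}{d^K}\le1+\frac{12d+16}{\log\big(N/(15^9d^{10})\big)}\,.
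\end{equation}
The right-hand side tends to $1$ if $N\to\infty$ and $d=o(\log N)$.
\end{cor}

We have not optimized the numerical constants. As in~\cite{GHT}, the lumpings depend only on $\A$, so they serve every chain with this adjacency matrix.

\section{A Comparison with Single-Entry Lumpings}
\label{sec:compare}

If $g$ is lossless, then by Proposition~\ref{prop:all} the preimages of $w\mapsto(g(w),w_K)$ are cliques of $\G_\emptyset^{(K)}$. Hence
\begin{equation}\label{eq:ratio}
 L_K\le M_K\le NL_K\,.
\end{equation}
The examples below show that the factor $N$ is nearly attained. They also test the dependence on $D$ in Proposition~\ref{prop:main}.

Fix $m\ge1$, let $d:=2m$ and $n\ge2m^2+1$, and put
\begin{equation*}
 \Sigma:=\{0,1,\dots,m-1\}\cup\{m,2m,\dots,m^2\}\,.
\end{equation*}
This set has $d$ elements, and each of $1,\dots,m^2$ is a difference of two of them.

\begin{example}\label{ex:circ}
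On $\mathbb{Z}_n$, allow the transitions $x\to x+\sigma$ for $\sigma\in\Sigma$. The chain is $d$-regular, and we take $r_x=1$ and $l_x=1/n$. States at circular distance at most $m^2$ have a common predecessor and a common successor. Thus $m^2+1$ consecutive states are independent in $\G_\Xvec$, and $c_0\ge(m^2+1)/d>d/4$ for every $n$. Yet $c\to1$ as $n\to\infty$, by Corollary~\ref{cor:regular}.

For $n=2m^2+1$, only $F=\emptyset$ is admissible, and $\G_\emptyset$ has no edges. Then $c=n/d>d/2$, although $\delta<2/d$. Hence $\delta\to0$ does not imply $c\to1$ without a condition on the degrees.
\end{example}

For the remaining examples, take the states $(i,x)\in\mathbb{Z}_{2h}\times\mathbb{Z}_n$, so that $N=2hn$, and call $i\in\{0,\dots,2h-1\}$ the layer. Put a loop at every state and add the transitions
\begin{align*}
 (i,x)&\to(i+1,x+\sigma)\,, && 0\le i<h,\ \sigma\in\Sigma\,,\\
 (i,x)&\to(i+1,x)\,, && h\le i<2h\,.
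\end{align*}
This chain is irreducible and aperiodic, with $D=d+1$. With $|i|:=\min\{i,2h-i\}$, equations~\eqref{eq:perron} hold for
\begin{equation*}
 \lambda=1+\sqrt d\,,\quad r_{(i,x)}=d^{-|i|/2}\,,\quad l_{(i,x)}=d^{|i|/2}/N\,.
\end{equation*}
Therefore $\delta=\lambda d^{h/2}/N$.

\begin{example}\label{ex:gap}
Let $m=1$, let $h\ge4$ be even, and let $n=2^{h/2}$. Then $D=3$ and $\delta=\lambda/(2h)$, so $c\to1$ as $h\to\infty$ by~\eqref{eq:sharp}. The row sum bound on $M_K$ gives
\begin{equation*}
 c_0\ge\|\lvec\|_1\max_ur_u\ge\frac{n\delta}{\lambda}=\frac{N}{4h^2}=\Omega\Big(\frac{N}{\log^2N}\Big)\,.
\end{equation*}
Thus~\eqref{eq:ratio} is tight up to a factor $O(\log^2N)$, even for chains of degree three whose optimal alphabet size is close to $\lambda^K$.
\end{example}

\begin{example}\label{ex:D2}
Let $n=2m^2+1$. Any two states of layer $1$ have a common predecessor, and any two states of layer $h-1$ are rivals. The $n^2$ pairs $(u,v)$ with $u$ in layer $1$ and $v$ in layer $h-1$ are therefore independent in $\G_F$ for every admissible $F$. Using $n\ge d^2/2$ and $\lambda^2\le4d$, we get
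\begin{equation*}
 c\ge\frac{n^2d^{h/2-1}}{\lambda N}=\frac{n^2\delta}{d\lambda^2}\ge\frac{(D-1)^2}{16}\,\delta\,.
\end{equation*}
Since $\delta\to\infty$ as $h\to\infty$, the term $D^2\delta$ in~\eqref{eq:general} is optimal up to an absolute constant.
\end{example}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:all}}
\label{proof:all}

Suppose that $F$ is admissible and that the preimages of $g$ are cliques of $\G_F^{(K)}$. Take a split pair, and consider the first position at which its blocks differ. The first states of these two blocks have a common predecessor, so they are $F$-linked. The blocks have the same image and are thus joined, which forces their last states to form a pair in $F$. These last states are distinct and not rivals. The first states of the next two blocks are therefore distinct, and they are $F$-linked. By induction, the blocks differ at all later positions. No split pair merges, and $g$ is lossless by Lemma~\ref{lem:split}.

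Conversely, let $g$ be lossless. Suppose that the last blocks of a split pair end in the states $v$ and $v'$. If these states had a common successor $u$, then appending one block starting in $u$ to both trajectories would give a merging split pair. Hence $v$ and $v'$ are distinct and not rivals. The set $F$ of all pairs $\{v,v'\}$ arising in this way is thus admissible.

Let $w\ne w'$ have the same image, and let $w_1,w'_1$ be $F$-linked through $v\to w_1$ and $v'\to w'_1$. If $v=v'$, put the same block ending in $v$ in front of $w$ and of $w'$. Otherwise, append $w$ and $w'$ to a split pair ending in $v$ and $v'$, respectively. In both cases we obtain a split pair, so $\{w_K,w'_K\}\in F$. Hence every preimage is a clique.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}
\label{proof:limit}

A set of blocks is a clique of $\G_F^{(K)}$ iff their endpoint pairs are distinct and form a clique of $\G_F$. Therefore $\gamma(\G_F^{(K)})$ is the optimum of~\eqref{eq:LP} for $\G_F$ and the weights $\A^{K-1}$, with the $y_C$ restricted to integers. The linear program has $N^2$ covering constraints, so it has an optimal solution with at most $N^2$ non-zero variables. Rounding them up gives
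\begin{equation*}
 0\le\gamma(\G_F^{(K)})-\gamma_f(\G_F,\A^{K-1})\le N^2\,.
\end{equation*}
By~\eqref{eq:Delta}, \eqref{eq:lip} and the homogeneity of $\gamma_f$,
\begin{equation*}
 \big|\gamma(\G_F^{(K)})-\lambda^{K-1}\gamma_f(\G_F,\rvec\lvec^T)\big|\le N^2+\Delta_K\,.
\end{equation*}
Minimizing over $F$ proves the claim for $L_K$.

The claim for $M_K$ is the case $F=\emptyset$, once we show that $\gamma_f(\G_\emptyset,\rvec\lvec^T)=\gamma_f(\G_\Xvec,\|\lvec\|_1\rvec)$. The cliques of $\G_\emptyset$ are the sets of pairs whose first coordinates are distinct and form a clique of $\G_\Xvec$. Projecting a cover onto the first coordinate gives ``$\ge$''. For ``$\le$'', attach to the elements of each clique $C$ of $\G_\Xvec$ independent second coordinates with distribution $\lvec/\|\lvec\|_1$, and divide $y_C$ among the outcomes according to their probabilities.\qed

\subsection{Proof of Lemma~\ref{lem:layout}}
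\label{proof:layout}

Fix $0<\varepsilon<1$ and consider the square grid with spacing $(1-\varepsilon)\lambda^{-(K-1)/2}$. As $K\to\infty$, the set $J_u\times I_v$ contains at least $(1-o(1))(1-\varepsilon)^{-2}\lambda^{K-1}r_ul_v$ grid points. By~\eqref{eq:Delta}, this exceeds $(\A^{K-1})_{u,v}$ for all $u,v$ once $K$ is large. For each $(u,v)$, let $g$ map the blocks with this endpoint pair injectively to grid points of $J_u\times I_v$.

If $w_K\to w'_1$, $g(w)=(t,s)$ and $g(w')=(t',s')$, then $(s,t')\in I_{w_K}\times J_{w'_1}$. By Definition~\ref{def:layout}, this point determines the transition. So $g$ is two-sided. Its values are among the $(1+o(1))(1-\varepsilon)^{-2}\lambda^{K-1}ab$ grid points of $[0,b)\times[0,a)$. Let $\varepsilon\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:main}, Inequality~\eqref{eq:general}}
\label{proof:general}

For a lossless lumping, Lemma~\ref{lem:split} shows that a trajectory of $n$ blocks is determined by its image and its first and last block. Thus $|\Sset_{nK}|\le|\Sset_K|^2L_K^n$. Taking $n$-th roots and letting $n\to\infty$ gives the known bound $L_K\ge\lambda^K$, so $c\ge1$. Next, for any states $x,z$, the $(\A^{K+1})_{x,z}$ blocks $w$ with $x\to w_1$ and $w_K\to z$ are independent in $\G_F^{(K)}$ for every admissible $F$. By~\eqref{eq:delta}, $c\ge\delta$.

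For the upper bound, we construct a layout. Rescale $\lvec$ and $\rvec$ reciprocally so that
\begin{equation}\label{eq:norm}
 \max_vl_v=1\,,\qquad \lambda r_v\le\delta\ \text{ for all }v\,.
\end{equation}
Given the sets $I_v$, say that states $u,u'$, possibly equal, \emph{conflict} if there are transitions $v\to u$ and $v'\to u'$ with $I_v\cap I_{v'}\ne\emptyset$. The disjointness required in Definition~\ref{def:layout} follows from two conditions:
\begin{enumerate}
\item[(A)] $I_v\cap I_{v'}=\emptyset$ whenever $v,v'$ are rivals;
\item[(B)] $J_u\cap J_{u'}=\emptyset$ whenever $u\ne u'$ conflict.
\end{enumerate}

\emph{The sets $I_v$.} Round $l_v$ up to the nearest number $\bar l_v\in\{1,\frac12,\frac14,\dots\}$, so that $\bar l_v<2l_v$. Let $a:=\lceil4D\lambda\rceil\le5D\lambda$. Treat the states in order of non-increasing $\bar l_v$. The candidates for $I_v$ are the intervals $[k\bar l_v,(k+1)\bar l_v)\subseteq[0,a)$ with integer $k$. Each interval chosen earlier is a union of candidates.

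The \emph{load} $f(s)$ of a point $s$ is the sum of $\lambda r_{v'}$ over the states $v'$ already treated with $s\in I_{v'}$. It is constant on every candidate, and its integral is at most $\lambda\sum_vr_v\bar l_v\le2\lambda$. By~\eqref{eq:perron}, the intervals of the rivals of $v$ have total length at most
\begin{equation*}
 2\sum_{u:\,v\to u}\ \sum_{v':\,v'\to u}l_{v'}=2\lambda\sum_{u:\,v\to u}l_u\le2D\lambda\le\frac a2\,.
\end{equation*}
The candidates avoiding these intervals thus have total length at least $a/2$, and one of them has load at most $4\lambda/a$. Choose it as $I_v$. Then (A) holds, and by~\eqref{eq:norm} the load never exceeds $\Phi:=4\lambda/a+\delta$.

\emph{The sets $J_u$.} Write $u\Rightarrow u'$ if there are transitions $v\to u$ and $v'\to u'$ with $\min I_v\in I_{v'}$. Of two intersecting intervals, one contains the left endpoint of the other. So if $u,u'$ conflict, then $u\Rightarrow u'$ or $u'\Rightarrow u$. By~\eqref{eq:perron},
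\begin{equation*}
 \sum_{u':\,u\Rightarrow u'}r_{u'}\le\sum_{v:\,v\to u}f(\min I_v)\le D\Phi\,.
\end{equation*}
With $b:=2D\Phi$, every non-empty $U\subseteq\X$ therefore satisfies
\begin{equation*}
 \sum_{u\in U}r_u\sum_{u'\in U:\ u,u'\text{ conflict}}r_{u'}\le b\sum_{u\in U}r_u\,.
\end{equation*}
For some $u\in U$, the inner sum, which includes $r_u$, is at most $b$. Starting from $U=\X$, remove such states one at a time, and choose the sets $J_u$ in the reverse order. When $u$ is reached, the sets already chosen for states conflicting with $u$ have total length at most $b-r_u$. Hence we can choose $J_u\subseteq[0,b)$ of length $r_u$ disjoint from them, and (B) holds.

The area is $ab=8D\lambda+2Da\delta\le\lambda(8D+10D^2\delta)$. Lemma~\ref{lem:layout} completes the proof.\qed

\subsection{A Rounding Lemma}

The greedy choice of the sets $J_u$ costs a factor of order $D$, which the next lemma avoids. For fixed $D$ and an unspecified small $\eta$, it is a fractional consequence of~\cite{PS,Kahn}. We prove it because we need $\eta$ explicitly. The reweighting and the telescoping martingale argument are adapted from Blikstad, Svensson, Vintan and Wajc~\cite{BSVW}, and the change of measure from Martinsson~\cite{Martinsson}.

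\begin{lem}\label{lem:round}
Let $0<\varepsilon,\theta<1$ and $\eta:=(\varepsilon\theta^D/(2D))^3$. Let $e_1,\dots,e_N$ be non-empty sets, not necessarily distinct, with at most $D$ elements each. Let the weights $0<q_u\le\eta$ satisfy, for all elements $s$ and all $s'\ne s$,
\begin{equation}\label{eq:codeg}
 \sum_{u:\,s\in e_u}q_u\le1\,,\qquad\sum_{u:\,s,s'\in e_u}q_u\le\eta\,.
\end{equation}
Then there is a random set $\M\subseteq\{1,\dots,N\}$ such that the sets $e_u$ with $u\in\M$ are pairwise disjoint and, for all $u$,
\begin{equation*}
 \Pr(u\in\M)\ge(1-\theta)(1-\varepsilon)^2q_u\,.
\end{equation*}
\end{lem}

\begin{proof}
Put $\Lambda:=\theta^{-D}$, $\beta:=1-\theta$ and $x_u:=\beta(1-\varepsilon)q_u$. Then $\eta=\varepsilon^3/(8\Lambda^3D^3)$. Write $u\sim t$ if $u\ne t$ and $e_u\cap e_t\ne\emptyset$. By~\eqref{eq:codeg},
\begin{equation}\label{eq:nbr}
 \sum_{t:\,t\sim u}x_t\le D\beta\,.
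\end{equation}

Each index $u$ carries a number $Z_u$, initially $1$. In step $t=1,\dots,N$, let $p_t:=x_tZ_t$ if $Z_t\le\Lambda$, and $p_t:=0$ otherwise. Thus $p_t\le\Lambda x_t\le1/2$. Select $t$ for $\M$ with probability $p_t$. Let $\xi_t:=0$ if $t$ is selected, and $\xi_t:=1/(1-p_t)$ otherwise. Multiply $Z_u$ by $\xi_t$ for every $u>t$ with $u\sim t$. The selected sets are then pairwise disjoint. From now on, $Z_u(t)$ is the value after step $t$, and $Z_u$ is the final value.

Fix $k$. Let $Q$ be the law of the first $k-1$ steps of a modified process, in which no $t\sim k$ is ever selected, while the formulas for $p_t$ and $\xi_t$ are kept. If the original process selects some $t<k$ with $t\sim k$, then $Z_k=0$. For every other history of the first $k-1$ steps, the original probability is the $Q$-probability times $\prod_{t<k,\,t\sim k}(1-p_t)=1/Z_k$. Hence
\begin{equation}\label{eq:tilt}
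 \Pr(k\in\M)=x_k\,Q(Z_k\le\Lambda)\,.
\end{equation}
For $s\in e_k$, let $U_s:=\{u<k:s\in e_u\}$ and $\pi_s:=\prod_{u\in U_s}(1-p_u)$. We claim that
\begin{equation}\label{eq:claim}
 Q(\pi_s<\theta)\le\varepsilon/D\,.
\end{equation}
Since $1/Z_k\ge\prod_{s\in e_k}\pi_s$, a union bound then gives $Q(Z_k\le\Lambda)\ge1-\varepsilon$, and the lemma follows from~\eqref{eq:tilt}.

To prove~\eqref{eq:claim}, fix $s$ and work under $Q$. For $u\in U_s$ and $0\le t<k$, let
\begin{equation*}
 R_u(t):=Z_u(t)\,\mathbf{1}[Z_u(t)\le\Lambda]\prod_{i\in U_s,\ i\le t,\ i<u}(1-p_i)\,.
\end{equation*}
This number lies in $[0,\Lambda]$. Put $R(t):=\sum_{u\in U_s}x_uR_u(t)$. Then $R(0)\le\beta(1-\varepsilon)$ and, by telescoping,
\begin{equation*}
 R(k-1)=\sum_{u\in U_s}p_u\prod_{i\in U_s,\ i<u}(1-p_i)=1-\pi_s\,.
\end{equation*}

Step $t$ changes $R_u$ only if $t<u$ and $t\sim u$. In that case $R_u(t)\le\xi_tR_u(t-1)$, because $\xi_t$ is either $0$ or at least $1$. If moreover $t\in U_s$, then $t\sim k$, so the new factor $1-p_t$ cancels $\xi_t$ and $R_u(t)\le R_u(t-1)$. Consequently,
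\begin{equation}\label{eq:incr}
 1-\pi_s\le\beta(1-\varepsilon)+\sum_{t<k}(\xi_t-1)B_t\,,
\end{equation}
where $B_t:=0$ for $t\in U_s$, and otherwise
\begin{equation*}
 B_t:=\sum_{u\in U_s,\ u>t,\ u\sim t}x_uR_u(t-1)\,.
\end{equation*}
Both $B_t$ and $p_t$ are determined before step $t$. If $t<k$ and $t\notin U_s$, then $s\notin e_t$. Each $e_u$ contributing to $B_t$ then contains $s$ and a different element of $e_t$. By~\eqref{eq:codeg} and~\eqref{eq:nbr},
\begin{equation}\label{eq:B}
 B_t\le\Lambda D\beta\eta\,,\qquad\sum_{t<k}x_tB_t\le\Lambda D\beta^2\,.
\end{equation}

For $t\sim k$, we have $\xi_t-1=p_t/(1-p_t)\le2\Lambda x_t$. By~\eqref{eq:nbr} and~\eqref{eq:B}, these steps contribute at most $2\Lambda^2D^2\beta^2\eta\le\beta\varepsilon/2$ to the sum in~\eqref{eq:incr}. The other terms are martingale differences with conditional variances $B_t^2p_t/(1-p_t)\le2\Lambda x_tB_t^2$. By~\eqref{eq:B}, their sum has variance at most
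\begin{equation*}
 2\Lambda^3D^2\beta^3\eta=\frac{\beta^3\varepsilon^3}{4D}\,.
\end{equation*}
By Chebyshev's inequality, it exceeds $\beta\varepsilon/2$ with probability at most $\varepsilon/D$. Outside this event, \eqref{eq:incr} gives $1-\pi_s\le\beta$, that is, $\pi_s\ge\theta$. This proves~\eqref{eq:claim}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}, Inequality~\eqref{eq:sharp}}
\label{proof:sharp}

Keep the normalization~\eqref{eq:norm}, and let
\begin{equation*}
 \varepsilon:=\frac{\theta}{10}\,,\quad
 \eta:=\Big(\frac{\varepsilon\theta^D}{2D}\Big)^3,\quad
 \Phi:=\frac{2\delta}{\eta}\,.
\end{equation*}
We again construct a layout satisfying (A) and (B).

\emph{The sets $I_v$.} A state $v$ has \emph{class} $j\ge0$ if $(1+\varepsilon)^{-j-1}<l_v\le(1+\varepsilon)^{-j}$. Let $m_j$ be the sum of $\lambda r_v$ over the states of class $j$. By~\eqref{eq:perron}, $\sum_jm_j(1+\varepsilon)^{-j}\le(1+\varepsilon)\lambda$. For each non-empty class $j$, create
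\begin{equation*}
 n_j:=\Big\lfloor\frac{m_j}{\Phi-\delta}+\frac{2D^3}{\eta}\Big\rfloor+1\le\frac{m_j}{\Phi-\delta}+\frac{3D^3}{\eta}
\end{equation*}
intervals of length $(1+\varepsilon)^{-j}$, called \emph{slots}. Placed side by side, all slots fill an interval $[0,a)$ with
\begin{equation}\label{eq:a}
 a\le(1+\varepsilon)\Big(\frac{\lambda}{\Phi-\delta}+\frac{3D^3}{\eta\varepsilon}\Big)\,.
\end{equation}

We assign the states one at a time to slots of their class, and $I_v$ is the slot of $v$. Let $e_u$ be the set of slots of the predecessors of $u$ assigned so far. For slots $s\ne s'$, put
\begin{equation*}
 f(s):=\sum_{u:\,s\in e_u}r_u\,,\qquad f(s,s'):=\sum_{u:\,s,s'\in e_u}r_u\,.
\end{equation*}
We maintain (A), together with
\begin{equation}\label{eq:inv}
 f(s)\le\Phi\,,\qquad f(s,s')\le2\delta\,.
\end{equation}

Assigning a state $v$ of class $j$ to $s$ changes only $f(s)$ and the values $f(s,s')$ for which $s'$ holds a rival of $v$. Each of them grows by at most $\lambda r_v\le\delta$. It therefore suffices to avoid two kinds of slots $s$:
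\begin{itemize}
\item Slots with $f(s)>\Phi-\delta$. The values $f(s)$ in class $j$ sum to at most $m_j$, so this class has at most $m_j/(\Phi-\delta)$ such slots.
\item Slots with $s=s'$ or $f(s,s')>\delta$, for some $s'$ holding a rival of $v$. There are at most $D^2$ rivals, and $\sum_{s\ne s'}f(s,s')\le(D-1)\Phi$ for each $s'$. This excludes at most $D^2(1+2(D-1)/\eta)\le2D^3/\eta$ slots.
\end{itemize}
Fewer than $n_j$ slots are excluded in total, so every state can be assigned.

\emph{The sets $J_u$.} The final sets $e_u$ are non-empty and have at most $D$ elements. By~\eqref{eq:norm} and~\eqref{eq:inv}, Lemma~\ref{lem:round} applies to them with $q_u:=r_u/\Phi$. Let $\M$ be the resulting random set, and let
\begin{equation*}
 b:=\frac{\Phi}{(1-\theta)(1-\varepsilon)^2}\,.
\end{equation*}
Partition $[0,b)$ into intervals of lengths $b\Pr(\M=U)$, one for each $U\subseteq\X$. Let $J_u$ be the union of the intervals with $u\in U$. Its length is $b\Pr(u\in\M)\ge r_u$. If $u\ne u'$ conflict, then $e_u\cap e_{u'}\ne\emptyset$, so $u$ and $u'$ never lie in $\M$ together. Thus (B) holds.

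\emph{The area.} By~\eqref{eq:a} and $\lambda>1$,
\begin{equation*}
 \frac{ab}{\lambda}\le\frac{1+\varepsilon}{(1-\theta)(1-\varepsilon)^2}\Big(\frac{1}{1-\eta/2}+\frac{6D^3\delta}{\eta^2\varepsilon}\Big)\,.
\end{equation*}
The first term in the parentheses is at most $1+\eta\le1+\varepsilon$. Since $\delta=\theta^{6D+8}/(15D)^9$ and $\eta=(\theta^{D+1}/(20D))^3$, the second term equals $600\cdot20^6\cdot15^{-9}\,\varepsilon$, which is less than $\varepsilon$. As $\varepsilon<1/10$,
\begin{equation*}
 \frac{ab}{\lambda}\le\frac{(1+\varepsilon)(1+2\varepsilon)}{(1-\theta)(1-\varepsilon)^2}\le\frac{1+10\varepsilon}{1-\theta}=\frac{1+\theta}{1-\theta}\,.
\end{equation*}
Lemma~\ref{lem:layout} now gives~\eqref{eq:sharp}.\qed

\end{document}
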